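\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\T}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\tp}{^\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Dimension-Independent Mean-Square Reconstruction\\ from Cartesian Sensor Grids with Twofold Oversampling per Mode}
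\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A field on a $d$-dimensional mesh can be reconstructed from sensors on a Cartesian subgrid by combining a Tucker basis with one sampling rule per mode. The standard error bound contains a product of $d$ amplification factors. We show that this product can be removed. For any bases of dimensions $r_1,\dots,r_d$, there is a random grid with at most $2r_j-1$ points in mode $j$, together with a separable linear reconstruction, whose expected squared error on each fixed field is at most twice that of the orthogonal projection. With $2r_j$ points per mode, such a grid can be drawn in polynomially many arithmetic operations. Twofold oversampling is the threshold: for $1\le\lambda<2$ and all sufficiently large common ranks $r$, there are bases and Gaussian fields for which every Cartesian grid of at most $(\lambda r)^d$ sensors loses a factor of at least $(2/\lambda)^d$, whatever the reconstruction. We also determine the worst-case factor exactly when there is no oversampling, and asymptotically for fixed $d$ when ranks and grid sizes grow proportionally. As applications, we prove the existence of interpolatory Tucker decompositions within an absolute constant of the best error, and we obtain an unbiased least-squares estimator for $r$ unknowns that reads $r+\lceil r/\epsilon\rceil$ responses and has expected squared residual within $1+\epsilon$ of optimal.
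\end{abstract}

\section{Introduction}
Many experiments in science and engineering observe a high-resolution field at a few locations and recover the rest from a low-dimensional model. For a field $\T{T}\in\R^{N_1\times\dots\times N_d}$, a convenient model is a Tucker space, that is, a tensor product of subspaces with orthonormal bases $\M{Q}_j\in\R^{N_j\times r_j}$. Farazmand and Saibaba~\cite{FS23} learn these bases from snapshots, select a set $\I_j$ of $r_j$ indices in each mode by pivoted QR, and interpolate from the Cartesian grid $\I_1\times\dots\times\I_d$. Their reconstruction needs one small matrix per mode, whereas scattered sensors generally require a dense solve with $\prod_jr_j$ unknowns.

Saibaba, Verma, and Ballard~\cite{SVB25} accelerate the first step of this approach with Khatri--Rao random projections and prove error bounds for the resulting Tucker approximation. The accuracy seen by the user, however, also depends on the second step. With $\proj$ denoting the orthogonal projection onto the Tucker space, the available bound for that step is~\cite{FS23,Kirsten22}
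\begin{equation}\label{eqn:old}
\|\T{T}-\widehat{\T{T}}\|_F\le\Big(\prod_{j=1}^d\|\M{Q}_j(\I_j,:)^{-1}\|_2\Big)\,\|\T{T}-\proj\T{T}\|_F .
\end{equation}
If the rows of $\M{Q}_j$ have equal norms, the $j$-th factor is at least $\sqrt{N_j/r_j}$. The bound therefore deteriorates under mesh refinement and is exponential in $d$, however good the bases are. This paper determines when an exponential loss can be avoided.

\paragraph{Contributions} Suppose that mode $j$ may use $\ell_j\ge r_j$ points, and put
\begin{equation}\label{eqn:Gamma}
\gamma_j=\frac{r_j}{\ell_j-r_j+1},\qquad
\Gamma=\max_{\emptyset\ne J\subseteq\{1,\dots,d\}}\ \prod_{j\in J}\gamma_j .
\end{equation}
\begin{enumerate}
\item We construct a random Cartesian grid and reconstruction, chosen without seeing the field, whose expected squared error on each fixed field is at most $1+\Gamma$ times the squared projection error (Section~\ref{sec:main}). For $\ell_j=2r_j-1$ this factor is $2$, for every order, rank, and mesh.
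\item We show that $1+\Gamma$ is the worst-case factor for Gaussian fields, even if nonlinear reconstructions are allowed. This holds exactly for $\ell_j=r_j$, and asymptotically for fixed $d$ when $\ell_j$ and $r_j$ grow proportionally. For large ranks, any fixed oversampling factor below two forces a loss exponential in $d$ (Section~\ref{sec:lower}).
\item For a given training tensor, we give a randomized algorithm that attains the factor $1+\Gamma$ in expectation on that tensor, at the order of cost of a Gram-based higher-order SVD (HOSVD). It has a deterministic polynomial-time version (Section~\ref{sec:train}).
\item With two- to threefold oversampling, every tensor has Tucker approximations built from its own entries whose error is within an absolute constant of the best (Section~\ref{sec:cross}).
\item For least squares with $r$ unknowns, $r+\lceil r/\epsilon\rceil$ responses suffice for an unbiased estimator with expected squared residual within $1+\epsilon$ of optimal (Section~\ref{sec:ls}).
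\end{enumerate}
The upper bounds rest on a statement about a single mode. On any $r$-dimensional subspace of $\R^n$ there is a random projection that reads at most $2r-1$ coordinates and has \emph{mean-square norm one}. Since the constant is exactly one, nothing accumulates in a tensor product.

\paragraph{Related work} For $d=1$ and $\ell=r$, volume sampling gives an unbiased estimator with error factor $r+1$~\cite{DW18}. Adaptive randomized pivoting draws from the same distribution~\cite{CK24,Epperly25}. With oversampling, Guruswami and Sinop~\cite{GS12} obtain the factor $1+r/(\ell-r+1)$ for selecting columns of a given matrix. Least-squares estimators with $O(r/\epsilon)$ or $O(r)$ samples, which need not be unbiased, appear in~\cite{CP19,CD24}, and \cite{KO26} is a recent study of volume sampling with an application to sensors. An error factor $1+\gamma$ for a projection in one mode only bounds its squared mean-square norm by $1+\gamma$, and applying such a bound in every mode gives $(1+\gamma)^d$. For unbiased estimators, the best sample size that we know of is $O(r\log r+r/\epsilon)$, due to Derezi\'nski, Warmuth, and Hsu~\cite{DWH22}. The works~\cite{DW18,DWH22} leave open whether $O(r/\epsilon)$ is possible.

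The closest tensor result is that of Sun et al.~\cite{SGLTU20}. They recover a Tucker core from dense Gaussian sketches of sizes $\ell_j>2r_j$ with the factor $1+\max_jr_j/(\ell_j-r_j-1)$, and our passage from one mode to $d$ modes follows their idea. A Gaussian sketch reads the entire field, whereas our bound needs only point values. Tucker decompositions with a subtensor as core, or with fibers as factors, are studied in~\cite{CHHN21,MSK20,OST08,ZFL25}. We know of no earlier guarantee for Cartesian sampling with $O(r_j)$ indices per mode whose factor is independent of $d$, the ranks, and the mode sizes.

Our proofs adapt the determinant argument of~\cite{DRVW06,GS12}, its derandomization~\cite{DR10}, the barrier method of~\cite{BSS12,SHS16}, and the concentration argument of~\cite{GZ00}. The sampling distribution in Lemma~\ref{lem:det} is a fixed-size extended L-ensemble in the sense of~\cite{TBUA23}.

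\section{Background}
\subsection{Notation}
Vectors, matrices, and tensors are written $\V{x}$, $\M{X}$, and $\T{X}$. The mode-$j$ unfolding is $\M{X}_{(j)}$, and $\T{X}\times_j\M{A}$ is the tensor whose mode-$j$ unfolding is $\M{A}\M{X}_{(j)}$. We abbreviate $\T{X}\times_1\M{A}_1\cdots\times_d\M{A}_d$ to $\T{X}\times_{j=1}^d\M{A}_j$. The symbol $\preceq$ is the positive semidefinite order. For an index set $\I$, we write $\M{Q}_\I=\M{Q}(\I,:)$ for a row submatrix and $\M{K}_{\I\I}$ for a principal submatrix.

For $\M{K}\succeq\M{0}$, let $e_k(\M{K})$ be the sum of its principal minors of order $k$, with $e_0=1$. This is the $k$-th elementary symmetric function of the eigenvalues. It is therefore invariant under orthogonal similarity, and expanding the product $e_1e_k$ shows that
\begin{equation}\label{eqn:esym}
(k+1)\,e_{k+1}(\M{K})\le\tr(\M{K})\,e_k(\M{K}).
\end{equation}
Operation counts assume exact real arithmetic with square roots and draws from explicitly given finite distributions. A symmetric eigendecomposition of order $n$ is counted as $O(n^3)$ operations.

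\subsection{Reconstruction from Cartesian grids}
\begin{definition}[Sampling rule]
Let $\M{Q}\in\R^{n\times r}$ have orthonormal columns and let $\ell\ge r\ge1$. An \emph{$\ell$-point rule} for $\M{Q}$ is a matrix $\M{R}\in\R^{r\times n}$ with $\M{RQ}=\M{I}$ and at most $\ell$ nonzero columns. The indices of these columns form its \emph{support}.
\end{definition}
Thus $\M{QR}$ is a projection onto the range of $\M{Q}$ that reads at most $\ell$ entries. With $\M{Q}$ and $\ell$ we associate
\begin{equation}\label{eqn:D}
\gamma=\frac{r}{\ell-r+1},\qquad \M{D}=\M{QQ}\tp+\gamma\,(\M{I}-\M{QQ}\tp).
\end{equation}

Now let $\M{Q}_j\in\R^{N_j\times r_j}$ have orthonormal columns, let $\M{D}_j$ be the corresponding matrix~\eqref{eqn:D}, and put $N=\prod_jN_j$. Rules $\M{R}_j$ supported in $\I_j$ define the reconstruction
\begin{equation}\label{eqn:rec}
\widehat{\T{T}}=\T{T}\times_{j=1}^d\M{Q}_j\M{R}_j=\T{T}(\I_1,\dots,\I_d)\times_{j=1}^d\M{A}_j,
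\qquad \M{A}_j=\M{Q}_j\M{R}_j(:,\I_j).
\end{equation}
Let $\proj\T{T}=\T{T}\times_{j=1}^d\M{Q}_j\M{Q}_j\tp$ and $\T{E}=\T{T}-\proj\T{T}$. The reconstruction reproduces $\proj\T{T}$ and takes values in the Tucker space, which is orthogonal to $\T{E}$. Hence
\begin{equation}\label{eqn:pyth}
\|\T{T}-\widehat{\T{T}}\|_F^2=\|\T{E}\|_F^2+\|\T{E}\times_{j=1}^d\M{R}_j\|_F^2 .
\end{equation}
For $J\subseteq\{1,\dots,d\}$, form $\T{T}_J$ from $\T{T}$ by applying $\M{I}-\M{Q}_j\M{Q}_j\tp$ in the modes $j\in J$ and $\M{Q}_j\M{Q}_j\tp$ in the others. These components are mutually orthogonal, and $\T{E}=\sum_{J\ne\emptyset}\T{T}_J$. Therefore
\begin{equation}\label{eqn:comp}
\|\T{E}\times_{j=1}^d\M{D}_j^{1/2}\|_F^2=\sum_{J\ne\emptyset}\Big(\prod_{j\in J}\gamma_j\Big)\|\T{T}_J\|_F^2\le\Gamma\,\|\T{E}\|_F^2 .
\end{equation}
These formulas remain valid if the tensor has an additional snapshot mode on which no matrix acts.

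\subsection{Probability background}
\paragraph{Volume sampling} If $\M{Q}\in\R^{n\times r}$ has orthonormal columns, \emph{volume sampling} draws a set $\I$ of size $r$ with probability $\det(\M{Q}_\I)^2$. This takes $O(nr^2)$ operations~\cite{CK24,Epperly25}. By~\cite{DW18}, the rule supported in $\I$ with $\M{R}(:,\I)=\M{Q}_\I^{-1}$ satisfies
\begin{equation}\label{eqn:vol}
\E\M{R}=\M{Q}\tp,\qquad \E\|\M{R}\V{y}\|_2^2\le r\|\V{y}\|_2^2\quad\text{whenever }\M{Q}\tp\V{y}=\V{0}.
\end{equation}

\paragraph{Gaussian matrices} Let $\M{X}\in\R^{(r+p)\times r}$ have independent standard normal entries. If $\phi$ is $L$-Lipschitz in the Frobenius norm, then each of the events $\phi(\M{X})\le\E\phi(\M{X})-s$ and $\phi(\M{X})\ge\E\phi(\M{X})+s$ has probability at most $e^{-s^2/(2L^2)}$~\cite[Theorem~5.6]{BLM13}. With probability at least $1-e^{-s^2/2}$, we have $\sigma_{\min}(\M{X})\ge\sqrt{r+p}-\sqrt r-s$~\cite[Theorem~II.13]{DS01}. For $p\ge4$, the inverse Wishart moments are~\cite{vR88}
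\begin{equation}\label{eqn:wishart}
\E\tr(\M{X}\tp\M{X})^{-1}=\frac r{p-1},\qquad
\E\tr(\M{X}\tp\M{X})^{-2}=\frac{r(r+p-1)}{p(p-1)(p-3)} .
\end{equation}

\section{Random Cartesian grids}\label{sec:main}
Section~\ref{ssec:main} contains the upper bound and the one-mode theorem behind it. Both are proved in Section~\ref{ssec:proof}.

\subsection{Main result}\label{ssec:main}
\begin{theorem}\label{thm:main}
For $1\le j\le d$, let $\M{Q}_j\in\R^{N_j\times r_j}$ have orthonormal columns and let $\ell_j\ge r_j$. There are independent random $\ell_j$-point rules $\M{R}_j$, the distribution of each depending only on $\M{Q}_j$ and $\ell_j$, such that for every fixed $\T{T}\in\R^{N_1\times\dots\times N_d}$ the reconstruction~\eqref{eqn:rec} satisfies
\begin{equation}\label{eqn:main}
\E\widehat{\T{T}}=\proj\T{T},\qquad
\E\|\T{T}-\widehat{\T{T}}\|_F^2\le(1+\Gamma)\,\|\T{T}-\proj\T{T}\|_F^2 ,
\end{equation}
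with $\Gamma$ as in~\eqref{eqn:Gamma}. If $\ell_j\ge2r_j-1$ for all $j$, then $\Gamma=\max_j\gamma_j\le1$ and $\E\|\widehat{\T{T}}\|_F^2\le\|\T{T}\|_F^2$.

If $\ell_j>r_j$ for all $j$, then rules satisfying~\eqref{eqn:main}, with each $\gamma_j$ replaced by $r_j/(\ell_j-r_j)$, can be drawn in $\sum_j\poly(N_j)$ operations.
\end{theorem}

The theorem needs no incoherence or spectral gap, and the bases may come from any method. In particular, a guarantee for the Tucker step, such as those in~\cite[Section~5]{SVB25}, passes to the expected squared reconstruction error at the price of a factor of two, provided each mode has twice as many points as basis vectors.

\begin{theorem}[One mode]\label{thm:one}
Let $\M{Q}\in\R^{n\times r}$ have orthonormal columns, let $\ell\ge r$, and define $\gamma$ and $\M{D}$ by~\eqref{eqn:D}. There is a random $\ell$-point rule $\M{R}$, taking finitely many values, with
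\begin{equation}\label{eqn:one}
\E\M{R}=\M{Q}\tp,\qquad \E[\M{R}\tp\M{R}]\preceq\M{D}.
\end{equation}
If $\ell>r$, a rule satisfying~\eqref{eqn:one} with $\gamma$ replaced by $r/(\ell-r)$ can be drawn in $\poly(n)$ operations.
\end{theorem}

For $\ell=2r-1$ we have $\M{D}=\M{I}$, which is the norm-one property from the introduction.

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}
We first find a good rule for each given covariance matrix $\M{K}$, and then mix such rules so that one distribution serves all covariances. It is essential that $\M{K}$ may correlate the range of $\M{Q}$ with its orthogonal complement.

\begin{lemma}\label{lem:det}
Let $\M{K}\in\R^{n\times n}$ be positive semidefinite, and put
\[
\M{B}=(\M{I}-\M{QQ}\tp)\M{K}(\M{I}-\M{QQ}\tp),\qquad p=\min\{\ell-r,\rank\M{B}\}.
\]
For each set $\I$ of $r+p$ indices, define $a_\I$ and $b_\I$ by
\begin{equation}\label{eqn:ab}
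\det(\M{K}_{\I\I}+t\,\M{Q}_\I\M{Q}_\I\tp)=b_\I t^r+a_\I t^{r-1}+\cdots .
\end{equation}
If $\M{Q}_\I$ has rank $r$, let $\M{R}^{\I}$ minimize $\tr(\M{RKR}\tp)$ among rules supported in $\I$. The numbers $b_\I$ are nonnegative, are not all zero, and vanish unless $\M{Q}_\I$ has rank $r$. If $\I$ is drawn with probability proportional to $b_\I$, then
\[
\E\tr\big(\M{R}^{\I}\M{K}(\M{R}^{\I})\tp\big)\le\tr(\M{DK}).
\]
An $\ell$-point rule with $\tr(\M{RKR}\tp)\le\tr(\M{DK})$ can be found deterministically in $\poly(n)$ operations.
\end{lemma}

\begin{proof}
We proceed in three steps.

\emph{1. One index set.} Apply the Cauchy--Binet formula to $[\,\M{K}^{1/2}(\I,:)\ \ \sqrt t\,\M{Q}_\I\,]$. It shows that the polynomial~\eqref{eqn:ab} has nonnegative coefficients and degree at most $\rank\M{Q}_\I$.

Suppose that this rank is $r$. Put $\M{A}=\M{R}^{\I}(:,\I)$, and let the $p$ columns of $\M{Z}$ be an orthonormal basis for the null space of $\M{Q}_\I\tp$. The left inverses of $\M{Q}_\I$ are the matrices $\M{A}+\M{XZ}\tp$, so optimality of $\M{A}$ gives $\M{A}\M{K}_{\I\I}\M{Z}=\M{0}$. The square matrix $\M{F}=[\M{A}\tp\ \M{Z}]\tp$ is invertible, because $\M{F}[\M{Q}_\I\ \M{Z}]$ is unit upper triangular. Moreover,
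\[
\M{F}(\M{K}_{\I\I}+t\,\M{Q}_\I\M{Q}_\I\tp)\M{F}\tp=
\begin{bmatrix}t\M{I}+\M{A}\M{K}_{\I\I}\M{A}\tp&\M{0}\\ \M{0}&\M{Z}\tp\M{K}_{\I\I}\M{Z}\end{bmatrix}.
\]
Thus~\eqref{eqn:ab} is a constant multiple of $\det(t\M{I}+\M{A}\M{K}_{\I\I}\M{A}\tp)$. Comparing the two leading coefficients gives
\begin{equation}\label{eqn:ratio}
a_\I=b_\I\,\tr\big(\M{R}^{\I}\M{K}(\M{R}^{\I})\tp\big).
\end{equation}

\emph{2. Summing over the index sets.} The sum of~\eqref{eqn:ab} over $\I$ is $e_{r+p}(\M{K}+t\M{QQ}\tp)$. Complete $\M{Q}$ to an orthogonal matrix $[\M{Q}\ \M{Q}_\perp]$, and let $\M{C}$ represent $\M{K}$ in this basis. In the same basis, $t\M{QQ}\tp$ adds $t$ to the first $r$ diagonal entries. Expanding the principal minors in these entries gives
\[
e_{r+p}(\M{K}+t\M{QQ}\tp)=\sum_{S\subseteq\{1,\dots,r\}}t^{|S|}
\sum_{\substack{U\subseteq\{1,\dots,n\}\setminus S\\|U|=r+p-|S|}}\det\M{C}_{UU}.
\]
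The trailing block $\M{Q}_\perp\tp\M{K}\M{Q}_\perp$ has the same nonzero eigenvalues as $\M{B}$. The coefficient of $t^r$ is therefore $\sum_\I b_\I=e_p(\M{B})$, which is positive because $p\le\rank\M{B}$.

For the coefficient of $t^{r-1}$, the set $S$ omits one index $i\le r$, and $U$ consists of $p+1$ indices from $\{i,r+1,\dots,n\}$. The sets with $i\notin U$ contribute $e_{p+1}(\M{B})$. If $U=\{i\}\cup U'$, Fischer's inequality gives $\det\M{C}_{UU}\le c_{ii}\det\M{C}_{U'U'}$, so these sets contribute at most $c_{ii}e_p(\M{B})$. Summing over $i$, we obtain
\begin{equation}\label{eqn:sum}
\frac{\sum_\I a_\I}{\sum_\I b_\I}\le\tr(\M{Q}\tp\M{KQ})+r\,\frac{e_{p+1}(\M{B})}{e_p(\M{B})}
\le\tr(\M{Q}\tp\M{KQ})+\gamma\tr\M{B}=\tr(\M{DK}).
\end{equation}
The second inequality is~\eqref{eqn:esym} when $p=\ell-r$; otherwise $e_{p+1}(\M{B})=0$. Since every $a_\I$ is nonnegative, \eqref{eqn:ratio} and~\eqref{eqn:sum} prove the bound in expectation.

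\emph{3. Derandomization.} For an index set $S$, let $a(S)$ and $b(S)$ be the sums of $a_\I$ and $b_\I$ over $\I\supseteq S$. They are the coefficients of $x^{n-r-p}t^{r-1}$ and $x^{n-r-p}t^r$ in
\[
\det\Big(\M{K}+t\M{QQ}\tp+x\sum_{i\notin S}\V{e}_i\V{e}_i\tp\Big),
\]
where $\V{e}_i$ is the $i$-th coordinate vector. They can thus be computed in $\poly(n)$ operations by interpolation. Call $S$ good if $b(S)>0$ and $a(S)\le\tr(\M{DK})\,b(S)$. The empty set is good by~\eqref{eqn:sum}. If $|S|<r+p$, then $\sum_{i\notin S}a(S\cup\{i\})=(r+p-|S|)\,a(S)$, and the same holds for $b$. All terms are nonnegative, so a good set has a good extension by one index. After $r+p$ extensions, \eqref{eqn:ratio} gives the required rule.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $0<\eta\le1$ and $m=\lceil9n/\eta^2\rceil$. In $m\cdot\poly(n)$ operations one can compute $\ell$-point rules $\M{R}_1,\dots,\M{R}_m$ with
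\[
\frac1m\sum_{k=1}^m\M{R}_k\tp\M{R}_k\preceq(1+\eta)\M{D}.
\]
\end{lemma}

\begin{proof}
Put $\theta=\eta/3$ and $h=1/(1-\theta)$. Starting from $\M{X}_0=(n/\theta)\M{I}$, we define
\[
\M{X}_k=\M{X}_{k-1}+h\M{I}-\M{M}_k,\qquad \M{M}_k=\M{D}^{-1/2}\M{R}_k\tp\M{R}_k\M{D}^{-1/2},
\]
and choose $\M{R}_k$ so that $\M{X}_k$ remains positive definite with $\tr\M{X}_k^{-1}\le\theta$.

Given $\M{X}_{k-1}$, let $\M{Y}=\M{X}_{k-1}+h\M{I}$. Since $1/x\ge1/(x+h)+h/(x+h)^2$ for $x>0$,
\begin{equation}\label{eqn:shift}
\tr\M{Y}^{-1}+h\tr\M{Y}^{-2}\le\tr\M{X}_{k-1}^{-1}\le\theta .
\end{equation}
The matrix $\M{W}=\M{Y}^{-1}+\M{Y}^{-2}/(h\tr\M{Y}^{-2})$ has trace at most $\theta+1/h=1$. Lemma~\ref{lem:det} with $\M{K}=\M{D}^{-1/2}\M{W}\M{D}^{-1/2}$ supplies a rule $\M{R}_k$ with $\tr(\M{M}_k\M{W})\le1$. With $s=\tr(\M{M}_k\M{Y}^{-1})$, this reads
\[
\tr(\M{M}_k\M{Y}^{-2})\le(1-s)\,h\tr\M{Y}^{-2}.
\]
The left side is positive because $\M{R}_k\ne\M{0}$, so $s<1$. The eigenvalues of $\M{Y}^{-1/2}\M{M}_k\M{Y}^{-1/2}$ lie in $[0,s]$, and hence $\M{X}_k=\M{Y}-\M{M}_k$ is positive definite. On that interval $1/(1-x)\le1+x/(1-s)$. Together with~\eqref{eqn:shift}, this gives
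\[
\tr\M{X}_k^{-1}\le\tr\M{Y}^{-1}+\frac{\tr(\M{M}_k\M{Y}^{-2})}{1-s}\le\theta .
\]
Finally, positivity of $\M{X}_m$ yields $\frac1m\sum_k\M{M}_k\preceq\big(\frac n{\theta m}+h\big)\M{I}\preceq(1+3\theta)\M{I}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{1. The second moment.} Apply Lemma~\ref{lem:barrier} and group the rules by support. Let $\pi_\I$ be the fraction with support $\I$, and let $\overline{\M{R}}_\I$ be their average, which is a rule supported in $\I$. Since $\M{R}\mapsto\|\M{R}\V{y}\|_2^2$ is convex for every $\V{y}$,
\[
\sum_{|\I|\le\ell}\pi_\I\,\overline{\M{R}}_\I\tp\overline{\M{R}}_\I\preceq(1+\eta)\M{D}.
\]
Let $\eta\to0$ along a sequence on which all $\pi_\I$ converge. For each $\I$ with a positive limiting weight, the matrices $\overline{\M{R}}_\I$ are eventually bounded, so we may assume that they converge too. The remaining terms are positive semidefinite and can be dropped. The limiting weights sum to one and define a random rule with $\E[\M{R}\tp\M{R}]\preceq\M{D}$.

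\emph{2. The mean.} The matrix $\M{H}=\M{D}-\E[\M{R}\tp\M{R}]$ is positive semidefinite, and $\M{RQ}=\M{I}$ gives $\M{Q}\tp\M{HQ}=\M{0}$. Hence $\M{0}=\M{HQ}=\M{Q}-\E\M{R}\tp$.

\emph{3. A polynomial-time rule.} If $\ell\ge n$, take $\M{R}=\M{Q}\tp$. Assume therefore that $r<\ell<n$. Put $s=1/(5n^4)$ and $\eta=s^2$, and draw $\M{R}'$ uniformly from the list in Lemma~\ref{lem:barrier}. Its bias $\M{\Delta}=\E\M{R}'-\M{Q}\tp$ can be computed from the list and satisfies $\M{\Delta Q}=\M{0}$. For a unit vector $\V{y}$ with $\M{Q}\tp\V{y}=\V{0}$ and any $\V{x}\in\R^r$,
\[
\|\V{x}\|_2^2+2\V{x}\tp\M{\Delta}\V{y}\le\E\|\M{R}'(\M{Q}\V{x}+\V{y})\|_2^2\le(1+\eta)(\|\V{x}\|_2^2+\gamma).
\]
Taking $\V{x}=\M{\Delta}\V{y}/\eta$ and using $\gamma\le r/2$, we get $\|\M{\Delta}\|_2^2\le\eta(1+\eta)\gamma\le s^2r$.

We cancel this bias by occasionally using a different rule. Draw $\M{R}_0$ as in~\eqref{eqn:vol}, draw $i$ uniformly and independently from $\{1,\dots,n\}$, and set
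\[
\M{R}''=\M{R}_0-\frac{(1-s)n}{s}\,\M{\Delta}\V{e}_i\V{e}_i\tp(\M{I}-\M{QR}_0).
\]
This is a rule with at most $r+1\le\ell$ points, and $\E\M{R}''=\M{Q}\tp-\frac{1-s}s\M{\Delta}$. Let $\M{R}$ equal $\M{R}''$ with probability $s$ and $\M{R}'$ otherwise. Then $\E\M{R}=\M{Q}\tp$. For $\V{y}$ as above, \eqref{eqn:vol} gives $\E\|(\M{I}-\M{QR}_0)\V{y}\|_2^2\le1+r$. Hence $\E\|\M{R}''\V{y}\|_2^2\le2r+2nr(1+r)\le4rn^2$, and
\[
\E\|\M{R}\V{y}\|_2^2\le(1+s^2)\gamma+4srn^2\le\gamma+\frac r{n^2}\le\frac r{\ell-r}.
\]
Since $\E\M{R}\V{y}=\V{0}$, we have $\E\|\M{R}(\M{Q}\V{x}+\V{y})\|_2^2=\|\V{x}\|_2^2+\E\|\M{R}\V{y}\|_2^2$ for all $\V{x}$. This gives the asserted matrix inequality.
\end{proof}

The tensor result now follows from independence of the modes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the rules independently from Theorem~\ref{thm:one}, and let $\M{R}=\M{R}_d\otimes\dots\otimes\M{R}_1$. Then $\E\M{R}=(\M{Q}_d\otimes\dots\otimes\M{Q}_1)\tp$, so $\E\widehat{\T{T}}=\proj\T{T}$. The Kronecker product is monotone on positive semidefinite matrices, and thus
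\[
\E[\M{R}\tp\M{R}]=\E[\M{R}_d\tp\M{R}_d]\otimes\dots\otimes\E[\M{R}_1\tp\M{R}_1]\preceq\M{D}_d\otimes\dots\otimes\M{D}_1 .
\]
Combining this with~\eqref{eqn:pyth} and~\eqref{eqn:comp} proves~\eqref{eqn:main}. If $\ell_j\ge2r_j-1$ for all $j$, then every $\gamma_j\le1$. In that case $\Gamma=\max_j\gamma_j$ and $\E[\M{R}\tp\M{R}]\preceq\M{I}$. The same argument applies to the polynomial-time rules.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Main result}
Let $\T{T}$ be a centered Gaussian random tensor with $\E\|\T{T}-\proj\T{T}\|_F^2>0$. The \emph{error factor} of a grid $\I=\I_1\times\dots\times\I_d$ is
\[
\rho(\I)=\inf_\Psi\ \frac{\E\|\T{T}-\Psi(\T{T}(\I))\|_F^2}{\E\|\T{T}-\proj\T{T}\|_F^2},
\]
where $\Psi$ ranges over all measurable reconstructions. Let $\rho_*(\V{r},\V{\ell})$ be the supremum of $\min\{\rho(\I):|\I_j|\le\ell_j\text{ for all }j\}$ over all mode sizes, all bases of dimensions $r_1,\dots,r_d$, and all such tensors. Both the grid and the reconstruction may therefore depend on the covariance. Averaging Theorem~\ref{thm:main} over $\T{T}$ gives $\rho_*\le1+\Gamma$.

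\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $\ell_j=r_j$ for all $j$, then $\rho_*=1+\Gamma=1+\prod_jr_j$.
\item[(b)] If $d$ is fixed, $r_j\to\infty$, and $\ell_j/r_j\to\lambda_j\in(1,\infty)$ for all $j$, then $\rho_*-(1+\Gamma)\to0$.
\item[(c)] For $1\le\lambda<2$ there is $r_0(\lambda)$ with the following property. For all $r\ge r_0(\lambda)$ and $d\ge1$, there are bases of dimensions $r_1=\dots=r_d=r$ and a centered Gaussian tensor such that every Cartesian grid with at most $(\lambda r)^d$ points has $\rho(\I)\ge(2/\lambda)^d$.
\end{enumerate}
\end{theorem}

Part (c) restricts only the total number of sensors, so it covers grids of every shape. By contrast, $(2r-1)^d$ sensors always give $\rho\le2$. Scattered sensors achieve $\rho\le2$ with $2r^d-1$ points, by Theorem~\ref{thm:one} applied to the Kronecker basis. For large ranks, the worst-case price of Cartesian structure is thus a factor of about two per mode in the number of sensors.

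\subsection{Proof of Theorem~\ref{thm:lower}}
We need a basis for which no choice of rows is appreciably better than a typical one.

\begin{lemma}\label{lem:frame}
For $0<\delta<1$ and all $r$ sufficiently large in terms of $\delta$, there is $\M{Q}\in\R^{n\times r}$ with $n=r^2$ and orthonormal columns such that
\[
\frac1n\tr(\M{Q}_\I\tp\M{Q}_\I)^{-1}\ge\frac r{(1+\delta)|\I|-r}\qquad\text{whenever }\rank\M{Q}_\I=r .
\]
\end{lemma}

\begin{proof}
Let $\M{G}\in\R^{n\times r}$ be standard Gaussian and $\M{Q}=\M{G}(\M{G}\tp\M{G})^{-1/2}$. Asymptotic notation refers to $r\to\infty$ with $\delta$ fixed and is uniform in $\I$. With probability $1-o(1)$, we have $\sigma_{\min}(\M{G})\ge r-2\sqrt r$, and all rows of $\M{G}$ have norm at most $\sqrt r+r^{1/4}$. On this event,
\[
\frac1n\tr(\M{Q}_\I\tp\M{Q}_\I)^{-1}\ge(1-o(1))f(\I),\qquad f(\I)=\tr(\M{G}_\I\tp\M{G}_\I)^{-1}.
\]
We distinguish three ranges of $|\I|$.

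\emph{1. $|\I|>2r/\delta$.} The Cauchy--Schwarz inequality gives $f(\I)\ge r^2/\|\M{G}_\I\|_F^2\ge(1-o(1))\,r/|\I|$. This suffices because $(1+\delta)|\I|-r\ge(1+\delta/2)|\I|$.

\emph{2. $(1+\delta/2)r\le|\I|\le2r/\delta$.} Put $\theta=r^{5/6}$ and $\phi(\M{X})=\tr(\M{X}\tp\M{X}+\theta\M{I})^{-1}$. In terms of the singular values $\sigma_i$ of $\M{X}$,
\[
\|\nabla\phi(\M{X})\|_F^2=\sum_{i=1}^r\frac{4\sigma_i^2}{(\sigma_i^2+\theta)^4}\le\frac r{\theta^3}=r^{-3/2}.
\]
The inequality $1/(x+\theta)\ge1/x-\theta/x^2$ and~\eqref{eqn:wishart} give $\E\phi(\M{G}_\I)\ge r/(|\I|-r)-O(r^{-1/6})$. By Gaussian concentration, $\phi(\M{G}_\I)$ falls below its mean by more than $r^{-1/8}$ with probability at most $\exp(-r^{5/4}/2)$. There are only $\exp(O(r\log r))$ sets in this range. With probability $1-o(1)$, all of them therefore satisfy
\[
f(\I)\ge\phi(\M{G}_\I)\ge(1-o(1))\frac r{|\I|-r},
\]
where we used $r/(|\I|-r)\ge\delta/2$. This suffices because $(1+\delta)|\I|-r\ge(1+\delta)(|\I|-r)$.

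\emph{3. $r\le|\I|<(1+\delta/2)r$.} Enlarging $\I$ to size $\lceil(1+\delta/2)r\rceil$ can only decrease $f$. The second case then gives $f(\I)\ge(2-o(1))/\delta$, while the required bound is at most $1/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{1. Reduction to linear maps that reproduce the Tucker space.} Let $\M{Q}=\M{Q}_d\otimes\dots\otimes\M{Q}_1$, and let $\M{S}$ consist of the columns of the $N\times N$ identity that belong to the grid. Give the vectorized tensor the covariance $\M{K}+t\M{QQ}\tp$, with $\M{K}\succeq\M{0}$ chosen below. The denominator of $\rho(\I)$ is $\tr((\M{I}-\M{QQ}\tp)\M{K})$, which does not depend on $t$. The best reconstruction is the conditional mean, which is linear for a centered Gaussian vector. The numerator is therefore
\[
\min_{\M{L}}\ \big\{g(\M{L})+t\|\M{LS}\tp\M{Q}-\M{Q}\|_F^2\big\},\qquad
g(\M{L})=\|(\M{I}-\M{LS}\tp)\M{K}^{1/2}\|_F^2 .
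\]
If some $\M{Q}_j(\I_j,:)$ has rank less than $r_j$, this tends to infinity with $t$. Otherwise it tends to
\[
g_*=\min\{g(\M{L}):\M{LS}\tp\M{Q}=\M{Q}\}.
\]
Indeed, $g$ is a convex quadratic, so a Lagrange multiplier $\M{\Lambda}$ gives $g(\M{L})\ge g_*+\langle\M{\Lambda},\M{LS}\tp\M{Q}-\M{Q}\rangle$ for all $\M{L}$. The numerator thus lies between $g_*-\|\M{\Lambda}\|_F^2/(4t)$ and $g_*$. There are finitely many grids, so it suffices to bound $g_*$ for grids on which every $\M{Q}_j(\I_j,:)$ has full column rank.

\emph{2. Part (a).} We use a product of the simplex examples from~\cite{DRVW06}. Take $N_j=r_j+1$, let $\V{u}_j$ be the normalized all-ones vector, and let $\M{Q}_j$ span its orthogonal complement. Set $\M{K}=\V{uu}\tp$ with $\V{u}=\V{u}_d\otimes\dots\otimes\V{u}_1$, so that the denominator is one. The only feasible $\M{L}$ is tensor-product interpolation. The interpolant of $\V{u}_j$ agrees with $\V{u}_j$ in $r_j$ entries and has sum zero, so its squared norm is $(r_j+r_j^2)/(r_j+1)=r_j$. By~\eqref{eqn:pyth}, $g_*=1+\prod_jr_j$.

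\emph{3. White noise.} For the other parts take $\M{K}=\M{I}$, so that the denominator is at most $N$. Let $M=|\I|$, $\M{H}_j=\M{Q}_j(\I_j,:)\tp\M{Q}_j(\I_j,:)$, and $\M{H}=\M{H}_d\otimes\dots\otimes\M{H}_1$. Then $g(\M{L})=N-M+\|\M{L}-\M{S}\|_F^2$, and the constraint reads $(\M{L}-\M{S})\M{S}\tp\M{Q}=(\M{I}-\M{SS}\tp)\M{Q}$. Its minimum-norm solution is $\M{L}-\M{S}=(\M{I}-\M{SS}\tp)\M{Q}(\M{S}\tp\M{Q})^\dagger$, which has squared norm
\[
\tr\big((\M{I}-\M{H})\M{H}^{-1}\big)=\prod_j\tr\M{H}_j^{-1}-\prod_jr_j .
\]
Since $\prod_jr_j\le M$, we obtain
\begin{equation}\label{eqn:white}
\lim_{t\to\infty}\rho(\I)\ge1-\frac{2M}N+\prod_{j=1}^d\frac{\tr\M{H}_j^{-1}}{N_j}.
\end{equation}

\emph{4. Part (b).} Choose a nonempty set $J$ maximizing $\prod_{j\in J}(\lambda_j-1)^{-1}$; the maximum is the limit of $\Gamma$. For $j\in J$ take $\M{Q}_j$ from Lemma~\ref{lem:frame}. For $j\notin J$ take $N_j=r_j$ and $\M{Q}_j=\M{I}$. Then $M/N\le\prod_{j\in J}\ell_j/r_j^2\to0$, and~\eqref{eqn:white} gives
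\[
\liminf\rho_*\ge1+\prod_{j\in J}\frac1{(1+\delta)\lambda_j-1}.
\]
Letting $\delta\to0$ and using $\rho_*\le1+\Gamma$ proves the claim.

\emph{5. Part (c).} Use the basis of Lemma~\ref{lem:frame} in every mode, with $\delta=(2-\lambda)/(2\lambda)$ and $r\ge4$. The numbers $x_j=\ln(|\I_j|/r)$ are nonnegative and have average at most $\ln\lambda$. The function $x\mapsto\ln((1+\delta)e^x-1)$ is increasing and concave for $x\ge0$. Hence
\[
\prod_{j=1}^d\Big((1+\delta)\frac{|\I_j|}r-1\Big)\le\big((1+\delta)\lambda-1\big)^d=(\lambda/2)^d .
\]
Also $2M/N\le2(\lambda/r)^d<1$. The right side of~\eqref{eqn:white} thus strictly exceeds $(2/\lambda)^d$, and a sufficiently large finite $t$ works for all the grids at once.
\end{proof}

\section{Application: Sensor placement from training data}\label{sec:train}
The rules in Theorem~\ref{thm:main} handle every test field, but our construction of them has a polynomial cost of high degree. A much cheaper algorithm is available when the error is measured on a given snapshot tensor $\T{S}\in\R^{N_1\times\dots\times N_d\times T}$, such as the training data in~\cite[Section~6]{SVB25}.

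\subsection{Algorithm}
Algorithm~\ref{alg:grid} treats the modes in order. In each mode it forms the covariance of the current residual, with $\M{D}_i^{1/2}$ standing in for every rule that has not yet been chosen. It then draws from the distribution in Lemma~\ref{lem:det}.

\begin{algorithm}[!ht]
\caption{Cartesian sensor placement for a training tensor}\label{alg:grid}
\begin{algorithmic}[1]
\REQUIRE Snapshots $\T{S}$, orthonormal bases $\M{Q}_j\in\R^{N_j\times r_j}$, grid sizes $\ell_j\ge r_j$
\STATE $\T{G}\leftarrow(\T{S}-\proj\T{S})\times_{j=1}^d\M{D}_j^{1/2}$
\FOR{$j=1,\dots,d$}
\STATE $\T{G}\leftarrow\T{G}\times_j\M{D}_j^{-1/2}$, $\ \M{K}\leftarrow\M{G}_{(j)}\M{G}_{(j)}\tp$, $\ \M{Q}\leftarrow\M{Q}_j$
\STATE Compute the positive eigenvalues $\mu_1,\dots,\mu_k$ of $(\M{I}-\M{QQ}\tp)\M{K}(\M{I}-\M{QQ}\tp)$ and corresponding orthonormal eigenvectors $\M{Z}$
\STATE Draw $U\subseteq\{1,\dots,k\}$ of size $\min\{\ell_j-r_j,k\}$ with probability proportional to $\prod_{u\in U}\mu_u$
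\STATE Draw $\I=\I_j$ by volume sampling from $[\M{Q}\ \ \M{Z}(:,U)]$
\STATE With $\M{C}=\M{K}_{\I\I}+\M{Q}_\I\M{Q}_\I\tp$, set $\M{R}_j(:,\I)=(\M{Q}_\I\tp\M{C}^{-1}\M{Q}_\I)^{-1}\M{Q}_\I\tp\M{C}^{-1}$ and all other columns to zero
\STATE $\T{G}\leftarrow\T{G}\times_j\M{R}_j$
\ENDFOR
\RETURN Index sets $\I_j$ and matrices $\M{A}_j=\M{Q}_j\M{R}_j(:,\I_j)$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost} The tensor operations in mode $j$ take $O(NTN_j)$ operations. The set $U$ can be drawn in $O(N_j^2)$ operations from a table of elementary symmetric functions~\cite[Section~5.2]{KT12}. The total is $O(NT\sum_jN_j+\sum_jN_j^3)$, the same order as computing the HOSVD bases from Gram matrices.

\subsection{Analysis}
\begin{theorem}\label{thm:train}
The reconstruction $\widehat{\T{S}}=\T{S}(\I_1,\dots,\I_d,:)\times_{j=1}^d\M{A}_j$ from Algorithm~\ref{alg:grid} satisfies
\[
\E\|\T{S}-\widehat{\T{S}}\|_F^2\le(1+\Gamma)\,\|\T{S}-\proj\T{S}\|_F^2 .
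\]
A grid with $|\I_j|\le\ell_j$ and matrices $\M{A}_j$ that satisfy this bound without the expectation can be computed deterministically in $O(NT\sum_jN_j)+\sum_j\poly(N_j)$ operations.
\end{theorem}

\begin{proof}
We first check that each step implements Lemma~\ref{lem:det}, whose notation we use. If $\M{K}=\M{YY}\tp$, the Cauchy--Binet formula gives
\[
b_\I=\sum_{|U|=p}\det[\,\M{Q}_\I\ \ \M{Y}(\I,U)\,]^2 .
\]
Replacing $\M{Y}$ by $(\M{I}-\M{QQ}\tp)\M{Y}$ subtracts combinations of the first $r$ columns from the others and preserves each determinant. So $b_\I$ is the same for $\M{K}$ and for $\M{B}=\M{Z}\operatorname{diag}(\mu_u)\M{Z}\tp$. Applying the formula to this factorization of $\M{B}$ shows that the algorithm draws $\I$ with probability proportional to $b_\I$. On the drawn set, $\det\M{C}\ge b_\I>0$. The generalized least-squares formula for $\M{R}_j(:,\I)$ minimizes $\tr(\M{ACA}\tp)=\tr(\M{A}\M{K}_{\I\I}\M{A}\tp)+r_j$ subject to $\M{AQ}_\I=\M{I}$, as required.

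Now let $\Phi_j=\|\T{G}\|_F^2$ after step $j$, and let $\Phi_0$ be the initial value. With the matrix $\M{K}$ of step $j$, we have $\Phi_{j-1}=\tr(\M{D}_j\M{K})$ and $\Phi_j=\tr(\M{R}_j\M{K}\M{R}_j\tp)$. Conditioning on the earlier steps and applying Lemma~\ref{lem:det} gives $\E\Phi_j\le\E\Phi_{j-1}$. By~\eqref{eqn:comp}, $\Phi_0\le\Gamma\|\T{S}-\proj\T{S}\|_F^2$, and $\Phi_d$ is the last term of~\eqref{eqn:pyth}. This proves the first claim. If we use the deterministic rule of Lemma~\ref{lem:det} instead, then $\Phi_j\le\Phi_{j-1}$ at every step, which proves the second.
\end{proof}

\section{Application: Interpolatory Tucker decompositions}\label{sec:cross}
We next consider a single tensor $\T{X}\in\R^{N_1\times\dots\times N_d}$. For $1\le r_j\le N_j$, let $\tau$ be the smallest Frobenius error of an approximation with multilinear rank at most $(r_1,\dots,r_d)$. Given index sets, let $\M{C}_j$ be the mode-$j$ unfolding of $\T{X}(\I_1,\dots,\I_{j-1},:,\I_{j+1},\dots,\I_d)$. Its columns are the mode-$j$ fibers through the grid.

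\begin{theorem}\label{thm:cross}
There are approximations $\widehat{\T{X}}=\T{X}(\I_1,\dots,\I_d)\times_{j=1}^d\M{A}_j$ with $\rank\M{A}_j\le r_j$ of each of the following kinds.
\begin{enumerate}
\item[(a)] For any $0<\epsilon\le1$: $|\I_j|\le r_j-1+\lceil r_j/\epsilon\rceil$ and $\|\T{X}-\widehat{\T{X}}\|_F^2\le(1+\epsilon)\tau^2$.
\item[(b)] $|\I_j|\le3r_j-1$, each factor has the form $\M{A}_j=\M{C}_j\M{U}_j$, and $\|\T{X}-\widehat{\T{X}}\|_F^2\le6\tau^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose bases $\M{Q}_j$ with $\|\T{X}-\proj\T{X}\|_F=\tau$. Part (a) follows from Theorem~\ref{thm:train} with one snapshot, since $\Gamma\le\epsilon$.

For (b), draw independent rules from Theorem~\ref{thm:one} with $\ell_j=3r_j-1$, so that $\gamma_j=1/2$. The tensor $\T{X}'=\T{X}\times_{j=1}^d\M{Q}_j\M{R}_j$ satisfies $\E\|\T{X}-\T{X}'\|_F^2\le\frac32\tau^2$. Put $\M{\Pi}_j=\M{C}_j\M{C}_j^\dagger$ and $\widehat{\T{X}}=\T{X}'\times_{j=1}^d\M{\Pi}_j$, which has the required form.

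Let $\M{Y}_j$ be the mode-$j$ unfolding of the tensor obtained from $\T{X}$ by applying $\M{R}_i$ in every mode $i\ne j$. Its columns lie in the range of $\M{C}_j$, so $(\M{I}-\M{\Pi}_j)\M{Y}_j=\M{0}$ and
\[
\|\T{X}'\times_j(\M{I}-\M{\Pi}_j)\|_F=\|(\M{I}-\M{\Pi}_j)\M{Q}_j\M{R}_j\M{Y}_j\|_F\le\|(\M{I}-\M{Q}_j\M{R}_j)\M{Y}_j\|_F .
\]
The case $d=1$ of~\eqref{eqn:main} says that $\E[(\M{I}-\M{Q}_j\M{R}_j)\tp(\M{I}-\M{Q}_j\M{R}_j)]\preceq\frac32(\M{I}-\M{Q}_j\M{Q}_j\tp)$. We combine this with~\eqref{eqn:one} in the other modes. Since the $\M{\Pi}_j$ act as commuting orthogonal projections,
\[
\E\|\T{X}'-\widehat{\T{X}}\|_F^2\le\sum_{j=1}^d\E\|\T{X}'\times_j(\M{I}-\M{\Pi}_j)\|_F^2
\le\frac32\sum_{J\ne\emptyset}|J|\,2^{1-|J|}\,\|\T{X}_J\|_F^2\le\frac32\tau^2 .
\]
Thus $\E\|\T{X}-\widehat{\T{X}}\|_F^2\le2(\frac32+\frac32)\tau^2$, and some outcome satisfies (b).
\end{proof}

These are existence statements: they use optimal bases, and the matrices $\M{U}_j$ may depend on all of $\T{X}$. With computed bases, the same proof applies with $\tau$ replaced by their projection error.

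\section{Application: Unbiased least squares from few responses}\label{sec:ls}
In active regression, the matrix $\M{A}$ is known and each entry of the response $\V{b}$ is costly to obtain. Theorem~\ref{thm:one} removes the $r\log r$ term from the sample size in~\cite{DWH22} for a given matrix.

\begin{corollary}\label{cor:ls}
Let $\M{A}\in\R^{n\times r}$ have full column rank and let $\epsilon>0$. Using $\poly(n)$ operations and no information on $\V{b}$, one can draw a linear estimator $\widehat{\V{x}}$ that reads at most $r+\lceil r/\epsilon\rceil$ entries of $\V{b}$ and satisfies, for every fixed $\V{b}$,
\[
\E\widehat{\V{x}}=\M{A}^\dagger\V{b},\qquad
\E\|\M{A}\widehat{\V{x}}-\V{b}\|_2^2\le(1+\epsilon)\min_{\V{x}}\|\M{A}\V{x}-\V{b}\|_2^2 .
\]
If $\M{A}$ is a Kronecker product of full-column-rank matrices of sizes $N_j\times r_j$, the same two guarantees can be obtained from $\lceil1/\epsilon\rceil$ Cartesian grids with at most $2r_j$ points in mode $j$, each drawn in $\sum_j\poly(N_j)$ operations.
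\end{corollary}

\begin{proof}
Write $\M{A}=\M{QF}$ with $\M{Q}\tp\M{Q}=\M{I}$ and $\M{F}$ invertible, and put $\widehat{\V{x}}=\M{F}^{-1}\M{R}\V{b}$. The first claim is the last part of Theorem~\ref{thm:main} with $d=1$. For a Kronecker product, factor each mode in this way and take $\ell_j=2r_j$. By~\eqref{eqn:pyth} and~\eqref{eqn:main}, one grid gives an unbiased estimator with $\E\|\M{A}(\widehat{\V{x}}-\M{A}^\dagger\V{b})\|_2^2\le\min_{\V{x}}\|\M{A}\V{x}-\V{b}\|_2^2$. Averaging $\lceil1/\epsilon\rceil$ independent copies divides this variance by $\lceil1/\epsilon\rceil$.
\end{proof}

For fixed $\epsilon$ and $r\to\infty$, Theorem~\ref{thm:lower}(b) with $d=1$ shows that a budget of $(1-o(1))(r+r/\epsilon)$ responses, chosen independently of $\V{b}$, is necessary in the worst case. This holds for biased and nonlinear estimators too, so unbiasedness costs nothing to leading order.

\section{Conclusions}
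With twofold oversampling in each mode, a Cartesian sensor grid reconstructs any fixed field with at most twice the squared Tucker projection error in expectation, regardless of the order, the ranks, and the mesh. For large ranks, no smaller oversampling factor avoids an exponential loss on all Gaussian fields.

Three questions remain open. We have not determined the exact worst-case factor at finite ranks with $\ell_j>r_j$. The lower bounds concern random fields and do not show that the oversampling in Theorem~\ref{thm:cross} is necessary for a single tensor. Finally, the distribution that handles all test fields is expensive to construct, and a sampler for it with cost close to that of pivoted QR would make Theorem~\ref{thm:main} directly usable in practice.

\end{document}
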